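# A SHORT PROOF OF THE MENGERSEN–TWEEDIE CRITERIA FOR THE HASTINGS AND METROPOLIS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Mengersen and Tweedie on the random walk Metropolis algorithm on $\mathbb R$, for a positive continuous target density $\pi$. Log-concave tails imply geometric convergence in exponentially weighted norms, provided the candidate density is continuous and either $\pi$ is symmetric or the candidate has light enough tails. Conversely, if the candidate has a finite first moment, geometric convergence forces $\pi$ to have an exponential moment. The first statement follows from Doeblin's argument with a signed remainder, and the second from time reversal and Markov's inequality. No ergodic theorem is quoted, and no coupling, return times or spectral theory are used. The companion criterion for independent candidates is included with its known short proof.

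**1. Hastings chains and a signed Doeblin argument.** Let $\pi$ be a probability density on $\mathsf X=\mathbb R^k$. The Hastings algorithm draws a candidate $y$ from a density $q(x,\cdot)$ and accepts it with probability
$$a(x,y)=\min\left\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\},$$
read as 1 when the denominator vanishes. With $p(x,y)=q(x,y)a(x,y)$, the resulting chain $\Phi$ has kernel

$$(1)\qquad P(x,dy)=p(x,y)\,dy+\Big(1-\int p(x,u)\,du\Big)\delta_x(dy).$$

Since $\pi(x)p(x,y)$ is symmetric in $x$ and $y$, the kernel $P$ and its powers are reversible:

$$(2)\qquad \int_C\pi(dx)P^n(x,A)=\int_A\pi(dy)P^n(y,C).$$

In particular, $\pi$ is invariant. All sets and functions are taken to be Borel.

For a signed measure $\mu$, write $\|\mu\|=\sup_A|\mu(A)|$ and $\|\mu\|_V=\int V\,d|\mu|$. The chain is *uniformly ergodic* if $\sup_x\|P^n(x,\cdot)-\pi\|\to0$. It is *geometrically ergodic* if, for some $\pi$-a.e. finite $V\ge1$ and constants $R<\infty$ and $r>1$,

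$$(3)\qquad \|P^n(x,\cdot)-\pi\|_V\le RV(x)r^{-n}\qquad\text{whenever } n\ge0,\ V(x)<\infty.$$

Mengersen and Tweedie [8] showed that, for the Metropolis algorithm on the line, (3) is governed by the tails of $\pi$. Our aim is to simplify the proof of that result, which consists of their Theorems 3.2 and 3.3 and the dichotomy in their Theorem 3.4. We also prove their Theorems 2.1 and 3.1, and we keep their numbering for all five. Their numerical study of computable bounds is not considered here.

Both directions in [8] rest on the equivalence of (3) with a drift condition, taken from [9], Chapters 15 and 16. For necessity we shall need no general theory at all. For sufficiency we use the following form of Doeblin's argument, in which $T(x,\cdot)-\nu$ is *not* required to be nonnegative.

LEMMA 1.1. *Let $T$ be a Markov kernel, $\nu$ a finite measure and $W\ge1$ a finite function such that*

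$$(4)\qquad \|T(x,\cdot)-\nu\|_W\le\rho W(x),\qquad x\in\mathsf X.$$

*If $\mu(\mathsf X)=0$ and $\|\mu\|_W<\infty$, then $\|\mu T^m\|_W\le\rho^m\|\mu\|_W$ for all $m$.*

PROOF. As $\mu$ has mass zero, $\mu T=\int\mu(dx)[T(x,\cdot)-\nu]$. The triangle inequality gives $\|\mu T\|_W\le\rho\|\mu\|_W$. Since $\mu T$ again has mass zero, we may iterate. $\square$

Call a set $C$ *small* if, for some $N\ge1$ and some nonzero finite measure $\nu$,

$$(5)\qquad P^N(x,\cdot)\ge\nu,\qquad x\in C.$$

The next statement is a standard version of Harris' theorem. We prove it by subtracting $\nu$ at every state, including those outside $C$, where the drift is strong enough to pay for doing so.

THEOREM 1.2. *Let $V\ge1$ be finite, with $\pi(V)<\infty$ and every set $\{V\le L\}$ small. If*

$$(6)\qquad PV\le\lambda V+b$$

*for some $0<\lambda<1$ and $0<b<\infty$, then* (3) *holds with this $V$.*

PROOF. Put $B=b/(1-\lambda)$ and $\eta=(1-\lambda)/2$. Iterating (6) gives
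$$P^jV\le V-2\eta V+B,\qquad j\ge1.$$
Take $N$ and $\nu$ as in (5) for $C=\{\eta V\le2B\}$. Passing to a smaller nonzero $\nu$, we may assume $\nu(V)\le B$. Choose $c\ge0$ so that $W=V+c$ has $\nu(W)=B$. Then

$$(7)\qquad \|P^N(x,\cdot)-\nu\|_W\le\left\{\begin{array}{ll}P^NW(x)-B,&x\in C\\ P^NW(x)+B,&x\notin C\end{array}\right\}\le W(x)-\eta V(x).$$

Since $W\le(1+c)V$, this gives (4) for $T=P^N$ with $\rho=1-\eta/(1+c)$.

Write $n=mN+j$ with $0\le j<N$. Lemma 1.1, applied to $\mu=P^j(x,\cdot)-\pi$, yields
$$\|P^n(x,\cdot)-\pi\|_V\le(1+c)\,[V(x)+B+\pi(V)]\,\rho^m,$$
and (3) follows with $r=\rho^{-1/N}$. $\square$

The shortest earlier proofs we know are those of Hairer and Mattingly [5] and Cañizo and Mischler [3]. The idea of adjusting the weight, here by the constant $c$, comes from [5]. Subtracting a fixed measure from every row is classical for finite stochastic matrices (cf. [12]). We have not seen the two combined as in (7), and we compare the arguments in Section 4.

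**2. Convergence with independent candidates.** In this section $q(x,y)=q(y)$, and both $\pi$ and $q$ are everywhere positive on $\mathbb R^k$. Put $w=q/\pi$.

THEOREM 2.1. *If $w\ge\beta>0$ everywhere, then $\|P^n(x,\cdot)-\pi\|\le(1-\beta)^n$ for all $x$ and $n$. If the $\pi$-essential infimum of $w$ is zero, then the chain is not geometrically ergodic.*

PROOF. Here $p(x,y)=\pi(y)\min\{w(x),w(y)\}$. If $w\ge\beta$, then $P(x,\cdot)\ge\beta\pi$, so (4) holds with $T=P$, $W=1$, $\nu=\beta\pi$ and $\rho=1-\beta$. Taking $\mu=\delta_x-\pi$ gives the first claim, because $\|\cdot\|_1=2\|\cdot\|$ on measures of mass zero.

The same formula for $p$ shows that $P(x,\{x\})\ge1-w(x)$. Since $\pi$ has no atoms, $\|P^n(x,\cdot)-\pi\|\ge P(x,\{x\})^n$. Hence (3) forces $w\ge1-1/r$ almost everywhere. $\square$

No novelty is claimed for this proof. The sufficient condition is due to Tierney [13]. The link between holding probabilities and geometric ergodicity is in [11], and the direct lower bound used here is in Wang [14] and Brown and Jones [2].

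**3. Convergence with random walk candidates.** Now let $q(x,y)=q(y-x)$ for an even probability density $q$. When $\pi$ is positive we may take $a(x,y)=\min\{1,\pi(y)/\pi(x)\}$. The proposed increments $Z_1,Z_2,\ldots$ are independent with density $q$. Whichever of them are accepted,

$$(8)\qquad |\Phi_n-\Phi_0|\le S_n:=|Z_1|+\cdots+|Z_n|.$$

THEOREM 3.1. *No such chain on $\mathbb R^k$ is uniformly ergodic.*

PROOF. Fix a bounded set $C$ with $\pi(C)>0$. For each $n$, (8) gives $P^n(y,C)\to0$ as $|y|\to\infty$. Thus $\sup_y\|P^n(y,\cdot)-\pi\|\ge\pi(C)$. $\square$

As in [8], a density on $\mathbb R$ is called *log-concave in the tails* if, for some $\alpha>0$ and $x_1\ge0$,

$$(9)\qquad \pi(y)\le e^{-\alpha|y-x|}\pi(x)\qquad\text{whenever } y\ge x\ge x_1\ \text{ or }\ y\le x\le-x_1.$$

THEOREM 3.2. *Let $\pi$ be a positive continuous density on $\mathbb R$ satisfying* (9), *and let $q$ be continuous. Assume either that $\pi$ is symmetric or that $q(z)e^{\alpha|z|}$ is bounded. Then, for every $0<s<\alpha$, the bound* (3) *holds with $V(x)=e^{s|x|}$.*

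PROOF. We check the hypotheses of Theorem 1.2. By (9), $\pi(V)<\infty$. By (1),
$$\frac{PV(x)}{V(x)}=1+\int h_x(z)q(z)\,dz,\qquad h_x(z)=a(x,x+z)\left[\frac{V(x+z)}{V(x)}-1\right].$$

The functions $h_x$ have a common $q$-integrable upper bound. If $q(z)e^{\alpha|z|}$ is bounded, take $e^{s|z|}$. If $\pi$ is symmetric, then $f=\pi V$ is even, positive, continuous and decreasing on $[x_1,\infty)$. In that case $h_x(z)\le0$ when $|x+z|\le|x|$, and otherwise
$$h_x(z)\le\frac{f(x+z)}{f(x)}\le\frac{\max_{[0,x_1]}f}{\min_{[0,x_1]}f}.$$
In particular, $PV/V$ is bounded in both cases.

For $0<z\le|x|-x_1$, (9) shows that the inward step of length $z$ is always accepted, and the outward step with probability at most $e^{-\alpha z}$. Hence

$$(10)\qquad h_x(z)+h_x(-z)\le(e^{-sz}-1)+e^{-\alpha z}(e^{sz}-1)=-(1-e^{-sz})(1-e^{-(\alpha-s)z}).$$

Since $q$ is even, Fatou's lemma gives
$$\limsup_{|x|\to\infty}\frac{PV(x)}{V(x)}\le1-\int_0^\infty(1-e^{-sz})(1-e^{-(\alpha-s)z})q(z)\,dz<1.$$
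As $PV$ is bounded on bounded sets, (6) follows.

It remains to see that each interval $I=[-L,L]$, $L>0$, is small. If $q>0$, as is assumed in [8], then $p$ has a positive minimum on $I^2$. So (5) holds with $N=1$ and $\nu$ a multiple of Lebesgue measure on $I$.

If $q$ has zeros, use instead the density of $N$ consecutive accepted moves,
$$p_N(x,y)=\int p(x,u_1)p(u_1,u_2)\cdots p(u_{N-1},y)\,du_1\cdots du_{N-1}.$$
The integrand is continuous, so $p_N$ is lower semicontinuous, and it is positive whenever $y-x$ is a sum of $N$ points of $U=\{q>0\}$. The set $U$ is nonempty, open and symmetric, so $U+U$ contains an interval about 0. For large even $N$, therefore, $p_N$ is positive on $I^2$. By compactness it is bounded away from zero there, which gives (5). $\square$

The function $V$ and the factorization in (10) are taken from [8]. Expressing drift as $\limsup PV/V<1$ follows [11] and [6]. We allow $q$ to vanish because Theorem 3.4 of [8] is stated without positivity of $q$.

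EXAMPLE 1 (Unequal tails). Let $\pi(x)$ be proportional to $e^{-x^2}$ for $x\ge0$ and to $e^{x}$ for $x\le0$, so that (9) holds with $\alpha=1$. Let $q$ be the Cauchy density. From a large $x>0$, every candidate in $[-x^2,1-x^2]$ is accepted. Thus $PV(x)$ is at least a constant multiple of $x^{-4}e^{sx^2}$, and (3) with $V=e^{s|x|}$ fails already at $n=1$. So the last hypothesis of Theorem 3.2 cannot simply be dropped.

For this target, moves from $-x$ into $(\sqrt x,x)$ may also be rejected. The treatment of asymmetric targets in [8] states that all moves from a distant point to a point of smaller modulus are accepted. The proof above does not use that statement.

We turn to the converse. A chain started far out is unlikely to reach the center quickly. By reversibility, a chain started in the center then misses a fixed fraction of the tail mass of $\pi$, so that mass is at most a multiple of the error in (3).

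THEOREM 3.3. *Let $\pi$ be any density on $\mathbb R^k$, and suppose $\gamma=\int|z|q(z)\,dz<\infty$. If the chain is geometrically ergodic, then $\int e^{s|y|}\pi(dy)<\infty$ for some $s>0$.*

PROOF. With $V$, $R$ and $r$ as in (3), choose $L$ so that $C=\{x:|x|\le L,\ V(x)\le L\}$ has $\pi(C)>0$. Put $K=2\gamma/\pi(C)$ and $A_n=\{y:|y|>L+Kn\}$ for $n\ge1$. By (8) and Markov's inequality,
$$P^n(y,C)\le\mathsf P(S_n>Kn)\le\tfrac12\pi(C),\qquad y\in A_n.$$
Using (3) and then (2), we obtain

$$(11)\qquad \pi(C)\big[\pi(A_n)-RLr^{-n}\big]\le\int_C\pi(dx)P^n(x,A_n)=\int_{A_n}\pi(dy)P^n(y,C)\le\tfrac12\pi(C)\pi(A_n).$$

Thus $\pi(A_n)\le2RLr^{-n}$, and any $0<s<K^{-1}\log r$ will do. $\square$

Comparing the tails of $\pi$ with those of $P^n(x,\cdot)$ is a known way to obtain lower bounds; see Hairer [4], Section 3.3. Applied forward in time, Markov's inequality gives an additive error that is only polynomially small in the distance. After time reversal the error is a multiple of $\pi(A_n)$ itself, and can be absorbed.

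The two theorems combine to give the dichotomy.

THEOREM 3.4. *Let $\pi$ be a positive, continuous, symmetric density on $\mathbb R$. Suppose that $(\log\pi)'(x)$ exists for all large $x$ and has a limit $\theta_\infty$, possibly $-\infty$, as $x\to\infty$. Let $q$ be continuous with $\int|z|q(z)\,dz<\infty$. Then geometric ergodicity holds exactly when $\theta_\infty<0$.*

PROOF. If $\theta_\infty<0$, the mean value theorem and symmetry give (9) for any $0<\alpha<-\theta_\infty$, and Theorem 3.2 applies. Otherwise, for every $s>0$ the positive function $e^{sx}\pi(x)$ is eventually increasing, hence not integrable. Theorem 3.3 then rules out geometric ergodicity. $\square$

**4. Comparison with earlier proofs.** For sufficiency, the shortest route previously known to us was to verify (5) and (6) and then use one of the elementary proofs of Harris' theorem. Hairer and Mattingly [5] introduce a metric on the state space, identify its Lipschitz seminorm with a weighted norm modulo constants, and estimate over pairs of states. Cañizo and Mischler [3] first prove a local coupling lemma for signed measures with a small $V$-moment. They then either balance two contraction estimates or solve a two-dimensional linear recursion. Both papers also construct the invariant measure, which is given in our setting.

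Here the contraction comes from the single inequality (7), checked at one state at a time, and the triangle inequality. The drift calculation is essentially that of [8], with one application of Fatou's lemma replacing the description of the acceptance regions and the separate remainder estimates.

For necessity the saving is larger. The proof in [8] extracts a drift function from (3), compares its logarithm with mean hitting times, bounds these using a one-sided random walk, and finally invokes integrability of the drift function. The later proofs of Jarner and Hansen [6] and Jarner and Tweedie [7] also rely on the drift and return-time theory of [9]. The result in [7] is more general than Theorem 3.3, since it needs neither reversibility nor a first moment. Another route deduces a spectral gap from (3), as in [10], and then studies the conductance of tail sets; compare [1], Section 5.2. Each of these first converts (3) into another property by a general theorem. Under the hypotheses of [8], inequality (11) reads the tail bound directly from the definition.

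## REFERENCES

[1] ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2022). Poincaré inequalities for Markov chains: a meeting with Cheeger, Lyapunov and Metropolis. arXiv:2208.05239.

[2] BROWN, A. and JONES, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

[3] CAÑIZO, J. A. and MISCHLER, S. (2021). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

[4] HAIRER, M. (2009). How hot can a heat bath get? *Comm. Math. Phys.* **292** 131–177.

[5] HAIRER, M. and MATTINGLY, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser, Basel.

[6] JARNER, S. F. and HANSEN, E. (2000). Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.* **85** 341–361.

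[7] JARNER, S. F. and TWEEDIE, R. L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli* **9** 559–578.

[8] MENGERSEN, K. L. and TWEEDIE, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24** 101–121.

[9] MEYN, S. P. and TWEEDIE, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer, London.

[10] ROBERTS, G. O. and ROSENTHAL, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Comm. Probab.* **2** 13–25.

[11] ROBERTS, G. O. and TWEEDIE, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* **83** 95–110.

[12] SENETA, E. (1981). *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, New York.

[13] TIERNEY, L. (1994). Markov chains for exploring posterior distributions (with discussion). *Ann. Statist.* **22** 1701–1762.

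[14] WANG, G. (2020). Exact convergence rate analysis of the independent Metropolis–Hastings algorithms. arXiv:2008.02455.
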